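# A Short Proof of Geometric Ergodicity for Anti-correlation Gaussian Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anti-correlation Gaussian sampler of Zheng and Duan is a two-block Gibbs sampler for posteriors under L1-ball-type priors. Its geometric ergodicity was originally proved through drift and minorization conditions, each verified by case-by-case calculations with truncated Gaussians. We replace both verifications with one inequality. Soft-thresholding moves every point by a bounded amount, so the product of the two full conditional densities has Gaussian tails. A classical compactness argument, included in full, then gives geometric convergence from every starting point, for the marginal and joint chains together. The proof applies whenever the posterior is proper, including the case where both precision matrices are singular. It also shows that the sampler is trace-class, and it extends to other thresholding rules.

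*Keywords:* Blocked Gibbs sampler; Compact operator; Maximal correlation; Soft-thresholding.

## 1 Introduction

Priors that assign positive probability to exact zeros have a long history in Bayesian variable selection, with the spike-and-slab prior (Mitchell and Beauchamp, 1988) as the best-known example. A more recent construction obtains the zeros by soft-thresholding a continuous precursor $\beta\in\mathbb R^p$:

$$
\theta=\operatorname{sign}(\beta)\circ(|\beta|-\kappa)_+ . \tag{1.1}
$$

Examples include the L1-ball prior (Xu and Duan, 2023) and the soft-thresholded Gaussian process (Kang et al., 2018). For these models, Zheng and Duan (2023) proposed a Gibbs sampler in which two latent Gaussian vectors make the coordinates of $\beta$ conditionally independent. Related augmentations appear in Hubbard (1959), Ghosh and Clyde (2011) and Marnissi et al. (2018).

The main theorem of Zheng and Duan (2023) says that this sampler is geometrically ergodic. Their proof, which is the only one we know of, splits the conditional law of each coordinate into three truncated Gaussians. It derives a drift condition from moment bounds and the asymptotics of Mills' ratio, and a minorization condition from a lower bound for each of the three components. It then applies the coupling theorem of Rosenthal (1995) to the latent chain and transfers the conclusion to the joint chain.

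Compactness offers another classical route to geometric convergence (Schervish and Carlin, 1992; Liu et al., 1995; Baxter and Rosenthal, 1995). For a two-block sampler, the convergence rate is the squared maximal correlation between the blocks (Liu et al., 1994), and this correlation is attained under a square-integrability condition (Rényi, 1959). The difficulty lies in checking that condition for a given model. See Pal et al. (2017) and Hamura (2026) for examples, and Roy et al. (2024) for a review. Closest in spirit to our argument is Amit (1996), who compares Gibbs samplers for bounded perturbations of a Gaussian with their Gaussian counterparts. The perturbation caused by (1.1) is generally unbounded.

Our contribution is to observe that this perturbation grows at most linearly, and that linear terms cannot affect the integrability condition. What remains to be checked is that a sum of three squares vanishes only at the origin. The resulting proof needs no case distinction, no moment calculation and no convergence theorem for Markov chains.

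## 2 Blocked Gibbs Sampling for L1-ball-type Models

### 2.1 Target Posterior

Fix positive semi-definite $p\times p$ matrices $M,H$ and vectors $\phi,\psi,\kappa\in\mathbb R^p$. Throughout, $\theta$ denotes the function (1.1) of $\beta$. The posterior density is

$$
\pi(\beta)\propto\exp\Big[-\tfrac12\theta'M\theta+\phi'\theta-\tfrac12\beta'H\beta+\psi'\beta\Big]. \tag{2.1}
$$

Apart from measurability, the only property of soft-thresholding that we use is

$$
\|\theta-\beta\|\le\|\kappa\|. \tag{2.2}
$$

Convergence to the posterior is meaningful only if (2.1) is proper, and we assume this from now on. Propriety is equivalent to

$$
M+H\ \text{ is positive definite.} \tag{2.3}
$$

Indeed, by (2.2) the exponent in (2.1) is $-\frac12\beta'(M+H)\beta+O(1+\|\beta\|)$, so (2.3) is sufficient. If (2.3) fails, then $Mv=Hv=0$ for some $v\ne0$. Along each line $\beta=w+av$, $a\in\mathbb R$, the exponent is then $a(\phi+\psi)'v+O(1)$. The integral over every such line diverges, so (2.1) is improper.

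### 2.2 Anti-correlation Gaussian

Choose $d>\lambda_{\max}(M)$ and $e>\lambda_{\max}(H)$, and write

$$
A=dI-M,\qquad B=eI-H,\qquad s=d+e.
$$

Zheng and Duan (2023) augment $\beta$ with $z=(r,t)\in\mathbb R^{2p}$, whose two parts are conditionally independent with

$$
(r\mid\beta)\sim \mathrm N(A\theta,A),\qquad (t\mid\beta)\sim \mathrm N(B\beta,B). \tag{2.4}
$$

Multiplying (2.1) by the density $\pi(z\mid\beta)$ of (2.4) gives, for every $z$,

$$
\pi(\beta\mid z)\propto\exp\Big[-\tfrac d2\|\theta\|^2-\tfrac e2\|\beta\|^2+(\phi+r)'\theta+(\psi+t)'\beta\Big]. \tag{2.5}
$$

Starting from $z^0=(r^0,t^0)$, the sampler draws $\beta^m\sim\pi(\cdot\mid z^{m-1})$ and then $z^m\sim\pi(\cdot\mid\beta^m)$, for $m=1,2,\ldots$.

## 3 Geometric Ergodicity Guarantee

Let $\mu_{\beta,r,t}$ be the probability measure with density $\pi(\beta)\pi(z\mid\beta)$, and let $\mu_\beta$ and $\mu_{r,t}$ be its marginals. Write $P^m_{r,t}(z^0,\cdot)$ for the law of $z^m$ and $P^m_{\beta,r,t}(z^0,\cdot)$ for the law of $(\beta^m,z^m)$. We use the convention $\|P-\mu\|_{\mathrm{TV}}=\sup_S|P(S)-\mu(S)|$. The next two statements are Theorems 3.1 and 3.2 of Zheng and Duan (2023).

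**Theorem 3.1.** *In the setting of Section 2, one can find $\gamma\in(0,1)$ and a finite function $C_1$ such that, for every $z^0\in\mathbb R^{2p}$ and every $m\ge0$,*

$$
\|P^m_{r,t}(z^0,\cdot)-\mu_{r,t}\|_{\mathrm{TV}}\le C_1(z^0)\,\gamma^m .
$$

**Theorem 3.2.** *With the same $\gamma$, one can find a finite function $C_2$ such that, for every $z^0\in\mathbb R^{2p}$ and every $m\ge1$,*

$$
\|P^m_{\beta,r,t}(z^0,\cdot)-\mu_{\beta,r,t}\|_{\mathrm{TV}}\le C_2(z^0)\,\gamma^m .
$$

Appendix A proves both theorems at once.

**Remark 3.1.** The original drift calculation requires $\lambda_{\max}(A)+\lambda_{\max}(B)<s$, which holds exactly when at least one of $M$ and $H$ is nonsingular. Our proof needs only the necessary condition (2.3). For example, it covers regression with more predictors than observations under an intrinsic Gaussian precursor, as long as the posterior is proper.

**Remark 3.2.** The proof shows that the Markov operator of $(\beta^m)$ has the form $T^*T$, where $T$ has a square-integrable kernel. This operator is therefore trace-class, and our $\gamma$ is its second largest eigenvalue. Zheng and Duan point to the method of Qin et al. (2019) as a possible way to quantify the rate. That method requires the trace-class property, which drift and minorization do not provide.

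## 4 Extensions

The argument covers two further classes of samplers.

The first consists of other thresholding rules. Both theorems hold, with the same proof, for any measurable map $\beta\mapsto\theta$ with $\sup_\beta\|\theta-\beta\|<\infty$. This includes group soft-thresholding, and also the discontinuous hard-thresholding rule $\theta_j=\beta_j1(|\beta_j|>\kappa_j)$.

The second consists of samplers with a single latent vector. When $H$ is diagonal, one may omit $t$ and take $z=r$. Put $D=dI+H$. In Step 1 of Appendix A, complete the square around $D^{-1}r$ instead of $(r+t)/s$. This gives (A.3) with

$$
Q=\|D^{-1/2}(D\beta-r)\|^2+\|A^{-1/2}(r-A\beta)\|^2,
$$

which is positive definite because $D-A=M+H$. Steps 2 and 3 are unchanged. When $r$ is omitted instead, take $D=eI+M$ and replace $(r,A)$ by $(t,B)$.

## 5 Discussion

The three-component mixture structure of (2.5) makes the sampler easy to run, but the convergence proof does not need it. The parameters $\kappa$, $\phi$ and $\psi$ enter only through terms of linear growth, and the quadratic part is nondegenerate exactly when the posterior is proper. Like the original theorems, our results are qualitative and hold $(M,\phi,H,\psi,\kappa)$ fixed. We do not address how $\gamma$ depends on $p$, or samplers that also update these parameters.

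## Appendix A Proof of Geometric Ergodicity

We use two textbook facts (Conway, 1990, Chapter II): an integral operator between $L^2$ spaces with a square-integrable kernel is compact, and a compact operator between nonzero Hilbert spaces attains its norm at a unit vector. Step 1 is specific to this sampler. Steps 2 and 3 are the classical argument credited in Section 1.

**1. Integrability.** We show that

$$
k(z):=\int\pi(\beta\mid z)\,\pi(z\mid\beta)\,\mathrm d\beta\quad\text{is finite for every }z,\quad\text{and}\quad\int k(z)\,\mathrm dz<\infty. \tag{A.1}
$$

Put $L=1+\|\beta\|+\|z\|$. Constants, written $C$ or implied by $O(\cdot)$, do not depend on $(\beta,z)$. By (2.2), replacing $\theta$ with $\beta$ in a quadratic polynomial of $(\theta,\beta,z)$ changes its value by $O(L)$.

Let $g(\beta,z)$ be the right-hand side of (2.5) multiplied by $\exp[-\|r+t\|^2/(2s)]$. This factor is free of $\beta$, so $\pi(\beta\mid z)=g(\beta,z)/\int g(u,z)\,\mathrm du$. Replacing $\theta$ with $\beta$ gives

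$$
\log g(\beta,z)=-\frac1{2s}\|s\beta-r-t\|^2+O(L). \tag{A.2}
$$

For $\beta$ in the unit ball centered at $(r+t)/s$, the right-hand side is at least $-C(1+\|z\|)$. Integrating over that ball and enlarging $C$, we get $\int g(u,z)\,\mathrm du\ge \exp[-C(1+\|z\|)]$. Combine this with (A.2), and replace $\theta$ with $\beta$ in the Gaussian density of (2.4) as well. The result is

$$
\pi(\beta\mid z)\,\pi(z\mid\beta)\le\exp\Big[-\tfrac12Q(\beta,r,t)+CL\Big], \tag{A.3}
$$

where

$$
Q=s^{-1}\|s\beta-r-t\|^2+\|A^{-1/2}(r-A\beta)\|^2+\|B^{-1/2}(t-B\beta)\|^2 .
$$

If $Q=0$, then $r=A\beta$, $t=B\beta$ and $0=s\beta-r-t=(M+H)\beta$. By (2.3), this forces $\beta=r=t=0$. The quadratic form $Q$ is therefore positive definite. Hence the right-hand side of (A.3) is integrable in $\beta$ for every $z$, and also jointly in $(\beta,z)$. This proves (A.1).

**2. Contraction.** The marginal density $\pi(z)=\int\pi(z\mid\beta)\pi(\beta)\,\mathrm d\beta$ is positive and finite everywhere, because $\pi(z\mid\beta)$ is positive and bounded. Define

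$$
h(\beta,z)=\frac{\pi(\beta\mid z)}{\pi(\beta)}=\frac{\pi(z\mid\beta)}{\pi(z)},\qquad\text{so that}\qquad\int h(\beta,z)^2\,\pi(\beta)\,\mathrm d\beta=\frac{k(z)}{\pi(z)}. \tag{A.4}
$$

The operator $T:L^2(\mu_\beta)\to L^2(\mu_{r,t})$ with kernel $h$ and its adjoint are the conditional expectations under $\mu_{\beta,r,t}$:

$$
Tf(z)=\mathbb E[f(\beta)\mid z],\qquad T^*G(\beta)=\mathbb E[G(z)\mid\beta].
$$

By (A.1) and (A.4), $h\in L^2(\mu_\beta\otimes\mu_{r,t})$, so $T$ is compact. Both operators preserve means, and we now restrict them to functions of mean zero. Set $\gamma=\|T\|^2=\|T^*T\|$, which is positive because $\beta$ and $z$ are not independent.

By compactness, some $f$ with mean zero and norm one has $\|Tf\|^2=\gamma$. Since $Tf$ is a conditional expectation,

$$
1-\gamma=\mathbb E\big[\{f(\beta)-Tf(z)\}^2\big].
$$

Suppose this were zero. The joint density is positive, so $f(\beta)=Tf(z)$ for Lebesgue-almost every $(\beta,z)$. By Fubini's theorem, $f$ would be constant almost everywhere, which is impossible with mean zero and norm one. Hence $\gamma<1$.

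**3. Convergence.** Fix $z^0$, an integer $m\ge1$ and a Borel set $S\subset\mathbb R^{3p}$, and let

$$
f_S(\beta)=\int 1_S(\beta,z)\,\pi(z\mid\beta)\,\mathrm dz-\mu_{\beta,r,t}(S).
$$

This function has mean zero under $\mu_\beta$, and $|f_S|\le1$. The chain $\beta^1,\beta^2,\ldots$ has transition operator $T^*T$, and $\beta^1$ has density $h(\cdot,z^0)$ with respect to $\mu_\beta$. By the Cauchy–Schwarz inequality and (A.4),

$$
\begin{aligned}
\big|P^m_{\beta,r,t}(z^0,S)-\mu_{\beta,r,t}(S)\big|
&=\big|\mathbb E[f_S(\beta^m)\mid z^0]\big|\\
&=\big|\langle h(\cdot,z^0),\,(T^*T)^{m-1}f_S\rangle_{L^2(\mu_\beta)}\big|
\le\sqrt{\frac{k(z^0)}{\pi(z^0)}}\;\gamma^{m-1}.
\end{aligned}
$$

Set $C_1(z^0)=C_2(z^0)=1+\gamma^{-1}\sqrt{k(z^0)/\pi(z^0)}$, which is finite for every $z^0$ by (A.1). Taking the supremum over all $S$ proves Theorem 3.2. Taking it over sets of the form $\mathbb R^p\times S'$ proves Theorem 3.1, where the case $m=0$ holds because $C_1\ge1$. $\qquad\blacksquare$
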